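# A short proof of the complete description of matroid polytopes with nested monomials

Claude

*Autonomous unpublished manuscript*

**Abstract** Fischer, Fischer and McCormick determined the polytope obtained from the independent sets of a matroid by linearising a chain of nested monomials. Under their standing assumptions (the matroid has no loops and the largest monomial is supported on an independent set), it is described by the linearisation constraints and one extended rank inequality per closed set. We give a short, self-contained proof of this theorem for any number of nested monomials of any degrees. The main difficulty in the original proof is the sign of the coefficients of the monomials in a facet defining inequality. We settle it by one exchange between two independent sets. No extremal choice of sets, induction or projection is needed.

## 1 Introduction

Edmonds [6] showed that the convex hull of the independent sets of a matroid is described by non-negativity and rank inequalities. If the objective function also contains products of variables, each product can be represented by a new variable, and one asks for a description of the enlarged polytope.

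For spanning trees and forests with one quadratic term this question was raised by Buchheim and Klein and answered in [2,7]. Fischer, Fischer and McCormick [8] answered it for general matroids and nested monomials. Related descriptions are known for two monomials without further constraints [4], for bipartite matchings with one quadratic term [13], for nested monomials under two-sided cardinality constraints [3], and for matroids with all monomials on a fixed subset of the variables [9].

In this paper we give a short proof of the main theorem of [8], which is Theorem 20 there. The original proof first treats the consecutive degrees $2,\dots,k$. Its core is the non-negativity of the coefficients of the monomials in every non-trivial facet defining inequality. This takes three lemmas [8, Lemmas 14–16], each of which chooses an extremal pair of independent sets and analyses three cases according to their sizes. Arbitrary degrees are then reached by a separate induction that projects out one variable at a time. We replace the three lemmas and the induction by a single exchange, which applies to arbitrary degrees directly (Lemma 5).

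The surrounding argument is not new. Studying the solutions on an unknown facet is the method of Lovász's proof [10] of the matching polytope theorem [5]. Our first and last steps follow Observation 11 and the proof of Theorem 18 in [8], and we prove them in full. The closest precursor of Lemma 5 is the treatment of one monomial in [8, Lemma 12]. There two sets are selected in the same way, and in one of two cases a basis exchange is applied to them. Our observation is that the two sets can be exchanged as they are, and that for nested monomials it does not matter which element is returned.

We now fix the setting. Let $M=(E,\mathcal I)$ be a matroid with rank function $r$ and closure operator $\operatorname{cl}(T)=\{e\in E: r(T\cup\{e\})=r(T)\}$. A set $T$ is *closed* if $\operatorname{cl}(T)=T$. We use $+$ and $-$ for union and difference of sets and omit the braces around single elements. Further, $x(T):=\sum_{e\in T}x_e$, and $\chi^S$ is the characteristic vector of $S$.

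Besides the elementary properties of rank, closure and circuits [12], we need only the following version of Brualdi's symmetric exchange [1]. It is the well-known exchange property of $\mathrm M^\natural$-convex families [11], and we include its standard proof.

**Lemma 1** *Let $S,R\in\mathcal I$ and $e\in S\setminus R$. There is a set $F\subseteq R\setminus S$ with $|F|\le 1$ such that $S-e+F$ and $R+e-F$ are independent.*

*Proof* If $R+e\in\mathcal I$, take $F=\emptyset$. Otherwise $R+e$ contains a unique circuit $C$, and $e\in C$. Since $e\in\operatorname{cl}(C-e)$ but $e\notin\operatorname{cl}(S-e)$, some $f\in C-e$ lies outside $\operatorname{cl}(S-e)$. Then $f\in R\setminus S$, the set $S-e+f$ is independent, and $R+e-f$ contains no circuit. Take $F=\{f\}$. $\square$

Let $\bar E=\{e_1,\dots,e_k\}\subseteq E$, and let $K=\{k_1,\dots,k_l\}$ with $2\le k_1<\dots<k_l=k$ be the set of degrees. The $j$th monomial is $\prod_{e\in A_j}x_e$, where $A_j:=\{e_1,\dots,e_{k_j}\}$. As in [8], we assume throughout that

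$$
M \text{ has no loops}\quad\text{and}\quad \bar E\in\mathcal I. \tag{1}
$$

This only excludes variables and monomials that vanish on all independent sets. For $S\subseteq E$ and $j=1,\dots,l$, let $y_j^S=1$ if $A_j\subseteq S$ and $y_j^S=0$ otherwise. The polytope to be described is

$$
P_M^{\bar E,K}:=\operatorname{conv}\{(\chi^S,y^S): S\in\mathcal I\}\subseteq\mathbb R^E\times\mathbb R^l .
$$

Section 2 states the inequalities and proves that they describe this polytope (Theorem 6). Section 3 notes two consequences and discusses the role of nestedness.

## 2 Complete description of $P_M^{\bar E,K}$

Put $A_0:=\emptyset$. The chain of monomials partitions $E$ into the blocks $D_j:=A_j\setminus A_{j-1}$ for $j=1,\dots,l$ and the possibly empty block $D_{l+1}:=E\setminus A_l$.

**Definition 2** The *level* $h(S)$ of a set $S\subseteq E$ is the largest $j\in\{0,\dots,l\}$ with $A_j\subseteq S$. For $T\subseteq E$ and $j=1,\dots,l$ let

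$$
\alpha_j(T):=|D_j\setminus T|+r(T+A_{j-1})-r(T+A_j).
$$

With the constants $y_0:=1$ and $y_{l+1}:=0$, the system of [8] reads

$$
y_{j+1}\le y_j,\qquad j=1,\dots,l, \tag{2}
$$

$$
y_j\le x_e,\qquad j=1,\dots,l+1,\ e\in D_j, \tag{3}
$$

$$
x(D_j)+y_{j-1}-y_j\le |D_j|,\qquad j=1,\dots,l, \tag{4}
$$

$$
x(T)+\sum_{j=1}^l\alpha_j(T)\,y_j\le r(T),\qquad T\subseteq E\text{ closed}. \tag{5}
$$

In the numbering of [8], these four families are (3)–(4), (7)–(8), (5)–(6) and (15), respectively. Our $y_j$ and $\alpha_j(T)$ are written there as $y_{k_j}$ and $\alpha_{k_{j-1}+1,k_j}(T)$.

The *slack* of a set $S$ in an inequality is the right-hand side minus the left-hand side at $(\chi^S,y^S)$. We write $[\,\cdot\,]$ for the 0–1 indicator of a statement.

**Lemma 3** *A set $S\in\mathcal I$ of level $h$ has the following slacks.*

| Inequality | Slack |
|---|---|
| (2) | $[h=j]$ |
| (3) | $[e\in S\text{ and }h<j]$ |
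| (4) | $\lvert D_j\setminus S\rvert-[h=j-1]$ |
| (5), for any $T\subseteq E$ | $r(T+A_h)-\lvert S\cap(T+A_h)\rvert$ |

*In particular, all these inequalities are valid for $P_M^{\bar E,K}$.*

*Proof* The first three formulas follow from $y^S_j=[j\le h]$ and $A_h\subseteq S$. For the fourth, the sum in (5) telescopes to $|A_h\setminus T|+r(T)-r(T+A_h)$, and $|S\cap T|+|A_h\setminus T|=|S\cap(T+A_h)|$. The third slack is non-negative because $h=j-1$ implies $D_j\not\subseteq S$. The fourth is non-negative because $S$ is independent. $\square$

The polytope is full-dimensional, since by (1) it contains the affinely independent vectors of $\emptyset$, of the singletons and of $A_1,\dots,A_l$. So it suffices to find each of its facets among (2)–(5).

For the rest of this section, let

$$
a^\top x+b^\top y\le\beta \tag{6}
$$

be a facet defining inequality that is not a positive multiple of one of (2)–(4). Its left-hand side at a set $S$ is

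$$
w(S):=a(S)+b_1+\dots+b_{h(S)}.
$$

Thus $w(S)\le\beta$ for all $S\in\mathcal I$, and we call $S\in\mathcal I$ a *root* if equality holds. The vectors of the roots affinely span a hyperplane. Hence a valid inequality with non-zero coefficient vector in which every root has slack zero is a positive multiple of (6). In particular:

$$
\text{for each inequality in (2)–(4), some root has positive slack.} \tag{7}
$$

**Observation 4** *We have $a\ge0$.*

*Proof* Let $e\in D_j$ with $j\in\{1,\dots,l+1\}$. By (7) for (3), there is a root $S$ with $e\in S$ and $h(S)<j$. Deleting $e$ does not change the level, so $\beta\ge w(S-e)=\beta-a_e$. $\square$

The next lemma is the main step.

**Lemma 5** *We have $b\ge0$.*

*Proof* Fix $j\in\{1,\dots,l\}$. By (7) for (2) and (4), there are roots $S$ and $R$ with

$$
h(S)=j\qquad\text{and}\qquad |D_j\setminus R|>[h(R)=j-1].
$$

In particular $h(R)<j$, and we can choose $e\in D_j\setminus R\subseteq S\setminus R$. Adding $e$ to $R$ does not change its level. Indeed, either $h(R)=j-1$ and $R$ misses a second element of $D_j$, or the first block not contained in $R$ precedes $D_j$.

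Lemma 1 gives independent sets $S'=S-e+F$ and $R'=R+e-F$ with $F\subseteq R\setminus S$. Since $A_j\subseteq S$, the set $F$ is disjoint from $A_j$. So $S'\cap A_j=A_j-e$ and $R'\cap A_j=(R+e)\cap A_j$, which gives

$$
h(S')=j-1\qquad\text{and}\qquad h(R')=h(R).
$$

As $a(S')+a(R')=a(S)+a(R)$, we obtain $2\beta\ge w(S')+w(R')=2\beta-b_j$. $\square$

**Theorem 6** (Fischer, Fischer and McCormick [8, Theorem 20]) *Under assumption* (1), *for every set of degrees $K$ as above, the inequalities* (2)–(5) *form a complete description of $P_M^{\bar E,K}$.*

*Proof* By Lemma 3 the inequalities are valid. It remains to show that (6) is a positive multiple of one of (5). Let $U:=\{e\in E:a_e>0\}$ and $T:=\operatorname{cl}(U)$.

First, $U\neq\emptyset$. By (7) for (2) with $j=l$ and for (4) with $j=1$, there are roots of levels $l$ and $0$. If $a=0$, they give $b_1+\dots+b_l=\beta=0$. Then $b=0$ by Lemma 5, which is impossible for a facet. So $a\ne0$, and $U\ne\emptyset$ by Observation 4.

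Now let $S$ be any root, let $h$ be its level, and put $J:=S\cap(U+A_h)$. The set $J$ has level $h$, and $a$ vanishes outside $U$, so $J$ is also a root. Moreover, $J$ is a basis of $U+A_h$. Otherwise, since $A_h\subseteq J$, there would be an $e\in U\setminus J$ with $J+e\in\mathcal I$, and $b\ge0$ would give $w(J+e)\ge\beta+a_e>\beta$. Hence

$$
|S\cap(T+A_h)|\ \ge\ |J|\ =\ r(U+A_h)\ =\ r(T+A_h),
$$

where the last equality holds because $T=\operatorname{cl}(U)$. By Lemma 3, every root therefore has slack zero in inequality (5) for $T$. As $T\neq\emptyset$, this inequality has a non-zero coefficient vector, so it is a positive multiple of (6). $\square$

## 3 Extensions and future work

The restriction to non-separable sets in [8, Observation 25] follows at once. Suppose that $T$ splits into two non-empty parts over which $r$ and all $\alpha_j$ are additive. Then (5) for $T$ is the sum of the inequalities for the parts. These are valid by Lemma 3 and are not proportional, so the inequality for $T$ defines no facet and can be omitted. We do not revisit the exact characterisation of the facets for one monomial, or the separation algorithm, which are further results of [8].

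Theorem 6 also covers the version for bases, and hence for spanning trees. The vectors of the bases span a face of $P_M^{\bar E,K}$, which is obtained by adding the equation $x(E)=r(E)$.

Finally, the proof of Lemma 5 shows what nestedness is needed for. We have no control over the element returned in the exchange, except that it lies outside $A_j$. It therefore occurs in none of the first $j$ monomials, while all later monomials vanish on each of $S$, $R$, $S'$ and $R'$. For monomials that are not nested, this element may complete or destroy another monomial, and facets outside the linearisation constraints can indeed have negative coefficients [8, Examples 34 and 35]. It would be interesting to know whether tracking the returned element leads to a complete description for two arbitrary monomials.
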